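# Locally optimal bandwidth selection for local linear density estimators on a half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative error of data-based bandwidths for the local linear estimator of a density $f$ on $[0,\infty)$. If $f^{(6)}$ is Lipschitz, a plug-in bandwidth is asymptotically normal at the minimax rate $n^{-2/5}$. This improves the rates $n^{-2/7}$ and $n^{-5/14}$ of Cheng (1997a). For densities with Hölder smoothness $s\ge 6$ and a square integrable fifth derivative, we find the local minimax rate at each individual density. There are five rates, determined by which of $f(0),\dots,f'''(0)$ vanish, and one selector, which uses $s$, attains them all. The rate is $n^{-1/2}$ exactly when $f''(0)=f(0)f'''(0)=0$, and the selector is efficient if also $f'(0)f'''(0)=0$. At most a factor $\log\log n$ is lost if $s\ge6$ is only known to lie in a bounded range. The target may be the asymptotically optimal bandwidth or the minimizer, over small bandwidths, of the exact mean integrated squared error of the unbinned estimator.

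*Key words and phrases.* Boundary effects, efficiency, local linear density estimation, local minimax rate, plug-in bandwidth.

## 1. Introduction

The local linear density estimator keeps a bias of order $h^2$ up to the edge of the support [see Lejeune and Sarda (1992) and Jones (1993)]. Its asymptotically optimal bandwidth $h_*$ depends on the density through $\theta=\int (f'')^2$. Our aim is to determine how accurately the bandwidth can be selected when the support is $[0,\infty)$.

For smooth densities on the whole line the answer is known. The bandwidth of Sheather and Jones (1991) has relative error $n^{-5/14}$. Chiu (1991) and Hall, Sheather, Jones and Marron (1991) reached $n^{-1/2}$, and Fan and Marron (1992) found the smallest possible variance [see also Bickel and Ritov (1988)].

For the boundary case, Cheng (1997a) built a plug-in rule from the functional estimators of Cheng (1997b). Her Theorem 2 assumes that $f^{(6)}$ is Lipschitz. It gives asymptotic normality at rate $n^{-5/14}$ if $\int f''f^{(4)}<0$, and at rate $n^{-2/7}$ if this integral is positive. Chiu (2000) proposed other boundary-adjusted estimators and bandwidths for them. Kabgani and Lotfian (2026) proved consistency of a plug-in rule on the line under weak smoothness.

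The difficulty can be seen in the derivative of $\theta$ in a direction $\phi$:

$$2\int_0^\infty f''\phi''=-2f''(0)\phi'(0)+2f'''(0)\phi(0)+2\int_0^\infty f^{(4)}\phi. \tag{1}$$

Goldstein and Messer (1992) showed how point evaluations in such a derivative govern the worst-case rate for a functional, with integrated squared derivatives among their examples. The worst-case exponent $(s-1)/(2s+1)$ for $\theta$ at smoothness $s$ is the one their calculus leads to, and we do not claim it as new.

Under Cheng's assumptions, with no tail condition, we obtain asymptotic normality of a bandwidth at the optimal rate $n^{-2/5}$. Our main contribution goes beyond the worst case. For $s\ge6$ and $f^{(5)}\in L^2$, we find the best rate at every density and attain it with a single selector. This selector reaches the Fan–Marron variance for many densities that are not smooth across the boundary. We also treat the minimizer of the exact risk, whose relative distance from $h_*$ can be of order $n^{-1/5}$. To our knowledge, neither the local rates nor a selector attaining them has been given before.

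Section 2 describes the two target bandwidths. Section 3 presents the selector, its limit distribution and the lower bounds. Examples follow in Section 4, and Section 5 contains the proofs.

## 2. Local linear estimators

Let $X,X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$. Let $F$ and $F_n$ be the true and empirical distribution functions. Write

$$d_j=f^{(j)}(0+),\qquad \theta_j=\int_0^\infty (f^{(j)})^2,\qquad \theta=\theta_2,\qquad R(\psi)=\int\psi^2 .$$

Let $K$ be a bounded symmetric probability density vanishing outside $[-1,1]$. Put $\mu_j=\int u^jK$ and $S_{j,c}=\int_{-c}^\infty u^jK$. The local linear estimator is

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK_{x/h}\Big(\frac{X_i-x}{h}\Big),\qquad K_c(u)=\frac{S_{2,c}-uS_{1,c}}{S_{0,c}S_{2,c}-S_{1,c}^2}K(u)1\{u\ge -c\}. \tag{2}$$

This is the unbinned form of the estimator in Cheng (1997a). With or without binning, the asymptotically optimal bandwidth is

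$$h_*=\Big\{\frac{R(K)}{n\mu_2^2\theta}\Big\}^{1/5}. \tag{3}$$

Our second target, $h_0$, is any minimizer over $0<h\le 1/\log n$ of $\operatorname{MISE}(h)=E\int_0^\infty(\hat f_h-f)^2$, with $\hat f_h$ as in (2).

Let $s\ge6$, and let $\ell$ be the largest integer strictly less than $s$. Denote by $\mathcal H(s,M)$ the set of densities on $[0,\infty)$ with $\theta\ge1/M$ and

$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^{s-\ell},\qquad x,y\ge0 .$$

Let $\mathcal F(s,M)$ be the subset on which $\theta_5\le M$. Cheng's assumption on a density with support $[0,\infty)$ says exactly that $f\in\mathcal H(7,M)$ for some $M$. We say that $Z_n=O_p(r_n)$ uniformly over a class if $\limsup_n\sup_fP_f(|Z_n|>Tr_n)\to0$ as $T\to\infty$. Here $r_n$ may depend on $f$.

To compare the two targets, put $m_j(c)=\int u^jK_c(u)\,du$ and $V(z)=\int_0^\infty K_c(z-c)^2dc$. Define

$$\kappa_1=\frac5{4\mu_2^2}\int_0^1(m_2^2-\mu_2^2)\,dc,\qquad \kappa_2=\frac1{\mu_2^2}\int_0^1\{3c(m_2^2-\mu_2^2)+m_2m_3\}\,dc-\kappa_3,$$

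$$\kappa_3=\frac{\mu_4}{4\mu_2},\qquad \kappa_4=\int_0^2z\Big\{\frac{V(z)}{R(K)}-1\Big\}dz,$$

and

$$A_1=\frac{\kappa_1d_2^2}{\theta},\qquad A_2=\frac{\kappa_2d_2d_3-\kappa_3\theta_3}{\theta}+\kappa_4d_1,\qquad D=-\frac15\Big\{A_1h_*+\Big(A_2-\frac7{10}A_1^2\Big)h_*^2\Big\}. \tag{4}$$

**THEOREM 1.** *Uniformly over $\mathcal H(7,M)$, and uniformly over $\mathcal F(s,M)$ for each $s\ge6$, the bandwidth $h_0$ exists for large $n$ and*

$$\log(h_0/h_*)=D+O(n^{-11/20}).$$

When $d_1=d_2=0$, this is the correction of Hall, Sheather, Jones and Marron (1991). When $\kappa_1d_2\ne0$, any selector with relative error $o_p(n^{-1/5})$ for $h_*$ has relative error of exact order $n^{-1/5}$ for $h_0$. For instance, the uniform kernel has $\mu_2=1/3$ and $m_2(c)=(1+c)^2/12-(1-c)^2/4\in[-1/6,1/3)$ for $c<1$, so $\kappa_1<0$.

## 3. A bandwidth selector

The trimmed integral $\int_x^\infty(f'')^2$ can be estimated without meeting the boundary. We estimate it for $x\in[a/2,a]$ and extrapolate to $x=0$. Trimming was suggested by Cheng (1997a) as a way to stabilize her rule. Removing boundary bias by extrapolation is in the spirit of Rice (1984).

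Fix an integer $m\ge2s$. Let $\omega$ and $L$ be infinitely differentiable functions, supported in $[1/2,1]$ and $[-1,1]$ respectively, with integral one and vanishing moments of orders $1,\dots,m$. A bump function times a suitable polynomial has these properties. Put $w(u)=\int_{-\infty}^u\omega$ and

$$\hat\theta(a)=\frac1{n(n-1)\beta^6}\sum_{i\ne j}\int w\Big(\frac xa\Big)L''\Big(\frac{X_i-x}\beta\Big)L''\Big(\frac{X_j-x}\beta\Big)dx . \tag{5}$$

The pilot bandwidth $\beta$ is specified below. Without the weight $w$, this is an estimator of the type in Hall and Marron (1987).

The width of the boundary zone is chosen from the number of observations in it:

$$\Lambda_n(a)=F_n(a)+a^3,\qquad \hat a=\sup\{a\in(0,1]:\Lambda_n(a)\ge na^{2s+2}\}. \tag{6}$$

Related uses of local mass in pointwise estimation appear in Patschkowski and Rohde (2016) and Bertin and Klutchnikoff (2026).

Rough estimates suffice for the correction $D$. With $\gamma=n^{-1/13}$, let

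$$\hat p_j(x)=\frac{(-1)^j}{n\gamma^{j+1}}\sum_i\omega^{(j)}\Big(\frac{X_i-x}{\gamma}\Big),\qquad \hat d_j=\hat p_j(0),\qquad \hat\theta_3=\int_0^\infty\hat p_3^2 .$$

Set $\hat\theta=\max\{\hat\theta(\hat a),1/n\}$ and

$$\hat h_*=\Big\{\frac{R(K)}{n\mu_2^2\hat\theta}\Big\}^{1/5},\qquad \hat h_0=\hat h_*\exp(\hat D), \tag{7}$$

where $\hat D$ is (4) evaluated at $\hat d_j,\hat\theta,\hat\theta_3$ and $\hat h_*$. In all statements below, $(\hat h,h)$ stands for either $(\hat h_*,h_*)$ or $(\hat h_0,h_0)$.

**CONDITION 1.** $s=7$, $f\in\mathcal H(7,M)$ and $\beta=n^{-2/15}$.

**CONDITION 2.** $s\ge6$, $f\in\mathcal F(s,M)$ and $\beta=n^{-1/10}$.

The first result uses only Cheng's assumption on $f$. Let $J(u)=\int L''(x)L''(x+u)\,dx$.

**THEOREM 2.** *Under Condition 1, $\hat h/h=1+O_p(n^{-2/5})$ uniformly over $\mathcal H(7,M)$. For each fixed $f$ there is a bounded nonrandom sequence $\xi_n$ such that*

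$$n^{2/5}\Big(\frac{\hat h}h-1\Big)-\xi_n\to_D N(0,\tau^2),\qquad \tau^2=\frac{4d_0^{4/5}d_2^2R(\omega')+2R(J)R(f)}{25\theta^2}.$$

*If $f^{(6)}$ has a right derivative at zero, then $\xi_n\to0$.*

For the local theory, define

$$a_n(f)=\max\Big\{\Big(\frac{d_0}n\Big)^{\frac1{2s+1}},\Big(\frac{|d_1|}n\Big)^{\frac1{2s}},\Big(\frac1n\Big)^{\frac1{2s-1}}\Big\},\qquad \rho_n(f)=n^{-1/2}+|d_2|a_n(f)^{s-1}+|d_3|a_n(f)^s. \tag{8}$$

For a fixed $f$, let $(k,\lambda)$ be $(0,d_0)$ if $d_0>0$, be $(1,d_1/2)$ if $d_0=0<d_1$, and be $(2,1+d_2/6)$ if $d_0=d_1=0$. Put $\bar a_n=(\lambda/n)^{1/(2s+1-k)}$, which has the same order as $a_n(f)$, and

$$\psi_n=\{w(\cdot/\bar a_n)f''\}'',\qquad \sigma_n^2=\frac4n\operatorname{Var}\psi_n(X),\qquad b_n=\int_0^\infty\{w(x/\bar a_n)-1\}f''(x)^2dx. \tag{9}$$

**THEOREM 3.** *Suppose that Condition 2 holds.*

(i) *Uniformly over $\mathcal F(s,M)$, $\hat h/h=1+O_p(\rho_n(f))$.*

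(ii) *For each fixed $f$, we have $\sigma_n\asymp\rho_n(f)$, $b_n=O(\sigma_n)$ and*

$$\frac{5\theta(\hat h/h-1)+b_n}{\sigma_n}\to_DN(0,1).$$

*If $f''$ differs from a polynomial by $o(x^{s-2})$ as $x\downarrow0$, then $b_n=o(\sigma_n)$.*

(iii) *If $f$ is fixed and $d_2=d_0d_3=d_1d_3=0$, then*

$$\sqrt n\Big(\frac{\hat h}h-1\Big)\to_DN(0,\sigma_*^2),\qquad \sigma_*^2=\frac{4\operatorname{Var}f^{(4)}(X)}{25\theta^2}.$$

Neither the rate in (i) nor the variance in (iii) can be improved. Let $\Phi$ be the space of infinitely differentiable functions with integral zero and compact support in $\{x>0:f(x)>0\}$. Call a selector $\tilde h$ *regular at $f$* if, for every $\phi\in\Phi$, the law of $\sqrt n\{\tilde h/h(g_n)-1\}$ under $g_n=f+n^{-1/2}\phi$ converges to a limit that does not depend on $\phi$.

**THEOREM 4.** *Let $s\ge6$ and fix $f\in\mathcal F(s,M)$.*

(i) *There are $c>0$ and, for large $n$, densities $g_n\in\mathcal F(s,2M)$ converging uniformly to $f$, with $\rho_n(g_n)\asymp\rho_n(f)$, such that every selector $\tilde h$ satisfies*

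$$\liminf_{n\to\infty}\max_{g\in\{f,g_n\}}P_g\Big(\Big|\frac{\tilde h}{h(g)}-1\Big|>c\rho_n(f)\Big)\ge\frac14 .$$

(ii) *The limit law of any selector that is regular at $f$ is the convolution of $N(0,\sigma_*^2)$ with a probability measure. Under the assumptions of Theorem 3(iii), $\hat h$ is regular at $f$.*

**REMARK 1.** The density $e^{-x}$ belongs to $\mathcal F(7,2)$ and has $\rho_n\asymp n^{-2/5}$. Hence the rate in Theorem 2 is minimax over $\mathcal H(7,M)$ for $M\ge4$.

Rule (6) uses $s$. The method of Lepskii (1990) removes this dependence. Let $I_n=[n^{-1/11}/2,\,1]$, let $\mathcal A_n$ be the set of integer powers of 2 in $I_n$, and put

$$\hat Q(a)=n^{-1/2}\big\{1+(|\hat d_2|+a|\hat d_3|+a^2)a^{-2}\Lambda_n(a)^{1/2}\big\}.$$

Let $\check a$ be the largest $a\in\mathcal A_n$ such that $|\hat\theta(a)-\hat\theta(a')|\le\hat Q(a')\log\log n$ for all $a'<a$ in $\mathcal A_n$. Let $\check h$ be given by (7), with $\check a$ in place of $\hat a$ and $\beta=n^{-1/10}$.

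**THEOREM 5.** *For every $s\in[6,m/2]$ and every $M$, uniformly over $\mathcal F(s,M)$,*

$$\check h/h=1+O_p(\rho_n(f)\log\log n).$$

## 4. Some examples

For a fixed density, (8) gives $\rho_n(f)\asymp n^{-\alpha}$ with $\alpha$ as in Table 1. The last column is the exponent stated by Cheng (1997a) for the example, with target $h_*$.

**TABLE 1.** *Local minimax exponents over $\mathcal F(s,M)$*

| Behavior at zero | $\alpha$ | Example | $\alpha$ for $s=7$ | Cheng |
|---|---|---|---|---|
| $d_2\ne0,\ d_0>0$ | $(s-1)/(2s+1)$ | $e^{-x}$ | $2/5$ | $2/7$ |
| $d_2\ne0,\ d_0=0<d_1$ | $(s-1)/(2s)$ | $xe^{-x}$ | $3/7$ | $2/7$ |
| $d_2\ne0,\ d_0=d_1=0$ | $(s-1)/(2s-1)$ | $x^2e^{-x}/2$ | $6/13$ | $2/7$ |
| $d_2=0,\ d_0d_3\ne0$ | $s/(2s+1)$ | $(2+x)e^{-x}/3$ | $7/15$ | $5/14$ |
| $d_2=d_0d_3=0$ | $1/2$ | $x^3e^{-x}/6$ | $1/2$ | $5/14$ |

The values $d_2$ and $d_3$ decide which point evaluation in (1) matters. The values $d_0$ and $d_1$ decide how noisy it is. A jump at zero does not by itself prevent efficient selection, since Theorem 3(iii) allows any $d_0$ and $d_1$ when $d_2=d_3=0$.

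One root-$n$ case lies outside Theorem 3(iii), namely $d_0=d_2=0$ with $d_1d_3\ne0$. The Rayleigh density is an example. There, as in the first four rows, we prove normality at the optimal rate but do not claim an optimal constant. All the results are asymptotic, and the tuning constants have not been calibrated for finite samples.

## 5. Proofs

Throughout, $n$ is large. Constants depend only on $s$, $M$ and the kernels, except in statements about a fixed $f$. Put $t=7/2$ for the class $\mathcal H(7,M)$ and $t=5$ for $\mathcal F(s,M)$.

**LEMMA 1.** *The density $f$ has an extension $\tilde f$ to $\mathbb R$ that vanishes on $(-\infty,-2]$. Its $L^1$ norm, its derivatives up to order $\ell$ and the Hölder constant of $\tilde f^{(\ell)}$ are bounded by $C$. So are its derivatives of any fixed order on $(-\infty,0)$. The measure $d\nu(\xi)=(2\pi)^{-1}|\int e^{i\xi x}\tilde f(x)dx|^2d\xi$ satisfies, for $j=2,3$ and $0<\delta\le1$,*

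$$\int(1+|\xi|^{27/4})\,d\nu\le C,\qquad \int\xi^{2j}\min(1,|\delta\xi|^8)\,d\nu\le C\delta^{2t-2j}. \tag{10}$$

*In particular, $\theta$ and $\theta_3$ are bounded.*

**PROOF.** On $[x,x+1]$, the Taylor polynomial of $f$ at $x$ of degree $\ell$ is within $M$ of $f$, so its $L^1$ norm is at most $1+M$. Equivalence of norms on polynomials then bounds $f^{(j)}(x)$ for $j\le\ell$. For $x<0$, let $\tilde f(x)$ be $\sum_{j\le\ell}d_jx^j/j!$ times a fixed smooth cutoff equal to 1 on $[-1,0]$ and 0 on $(-\infty,-2]$.

We claim that $\nu(|\xi|>r)\le Cr^{-2t}$ for $r\ge1$. For $\mathcal F(s,M)$ this follows from Plancherel's identity, since $R(\tilde f^{(5)})\le C$. For $\mathcal H(7,M)$, the seventh difference of $\tilde f$ with step $y>0$ has supremum at most $Cy^7$ and $L^1$ norm at most $C$. Hence $\int|e^{iy\xi}-1|^{14}d\nu\le Cy^7$. The average of the integrand over $y\in[0,1/r]$ is bounded away from zero for $|\xi|>r$, which proves the claim.

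Since $\nu(\mathbb R)\le C$, $27/4<2t$ and $0<2t-2j<8$, summing over dyadic ranges of $|\xi|$ gives (10). ∎

**PROOF OF THEOREM 1.** Write $\partial=h\,d/dh$. Let $e_h=E\hat f_h-f$ and $\bar e_h(x)=\int K(u)\tilde f(x+hu)du-\tilde f(x)$. These agree for $x\ge h$, so the integrated squared bias is

$$B(h)=\int_{\mathbb R}\bar e_h^2-\int_{-\infty}^0\bar e_h^2+h\int_0^1\{e_h(ch)^2-\bar e_h(ch)^2\}dc=B_1-B_2+B_3 .$$

We have $B_1=\int p(h\xi)d\nu$, where $p(\xi)=\{1-\int K(u)\cos(\xi u)du\}^2$. For all real $\xi$,

$$\xi p'(\xi)=\mu_2^2\xi^4-\tfrac14\mu_2\mu_4\xi^6+O(|\xi|^{27/4}).$$

By (10),

$$\partial B_1=\mu_2^2h^4R(\tilde f'')-\tfrac14\mu_2\mu_4h^6R(\tilde f''')+O(h^{27/4}).$$

The kernels $K_c$ are uniformly bounded, with $m_0=1$ and $m_1=0$. Taylor's formula gives, uniformly in $x\in\mathbb R$ and $c\in[0,1]$,

$$\bar e_h(x)=\tfrac12\mu_2h^2\tilde f''(x)+\tfrac1{24}\mu_4h^4\tilde f^{(4)}(x)+O(h^5),$$

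$$e_h(ch)=\tfrac12m_2(c)d_2h^2+\{\tfrac12cm_2(c)+\tfrac16m_3(c)\}d_3h^3+O(h^4).$$

The second formula also holds for $\bar e_h(ch)$, with $(\mu_2,0)$ in place of $(m_2,m_3)$. Expanding $\tilde f'$ in the same way shows that $\partial$ may be applied term by term, with $x$ or $c$ held fixed and the same order of remainder. Thus

$$\partial B_2=\mu_2^2h^4\int_{-\infty}^0(\tilde f'')^2+\tfrac14\mu_2\mu_4h^6\int_{-\infty}^0\tilde f''\tilde f^{(4)}+O(h^7),$$

$$\partial B_3=\mu_2^2\{\kappa_1d_2^2h^5+(\kappa_2+\kappa_3)d_2d_3h^6\}+O(h^7).$$

Since $\int_{-\infty}^0\tilde f''\tilde f^{(4)}=d_2d_3-\int_{-\infty}^0(\tilde f''')^2$, we obtain

$$\partial B=\mu_2^2\theta h^4\{1+A_1h+(A_2-\kappa_4d_1)h^2+O(h^{11/4})\}. \tag{11}$$

Next, $V(z)=R(K)$ for $z\ge2$, and therefore

$$\operatorname{MISE}(h)=B(h)+\frac{R(K)}{nh}+\frac1n\int_0^2\{V(z)-R(K)\}f(hz)dz-\frac1n\Big\{R(f)+2\int_0^\infty fe_h+B(h)\Big\}.$$

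Here $\int_0^\infty fe_h=\int_0^\infty f\bar e_h+h\int_0^1f(ch)\{e_h(ch)-\bar e_h(ch)\}dc$. So $\partial$ applied to the last bracket in the MISE gives $O(h^2)$. Together with (11), this yields

$$\frac{nh\,\partial\operatorname{MISE}}{R(K)}=\Big(\frac h{h_*}\Big)^5\{1+A_1h+(A_2-\kappa_4d_1)h^2+O(h^{11/4})\}-\{1-\kappa_4d_1h^2+O(h^3)\}. \tag{12}$$

As $h_*\asymp n^{-1/5}$, this is negative near zero and positive at $1/\log n$. A minimizer therefore exists, and every minimizer is a zero of (12). At such a zero $h\asymp h_*$ and

$$5\log(h/h_*)=-A_1h-(A_2-A_1^2/2)h^2+O(h_*^{11/4}).$$

In particular $h=h_*\{1-A_1h_*/5+O(h_*^2)\}$. Substituting this on the right proves the theorem. ∎

We turn to the boundary width. Put $\Lambda(a)=F(a)+a^3$ and $\Psi(a)=d_0a+|d_1|a^2+a^3$.

**LEMMA 2.** *We have $\Lambda(a)\asymp\Psi(a)$ for $0<a\le2$. Uniformly over either class, $\sup_{I_n}|\Lambda_n/\Lambda-1|\to0$ in probability, and $P(C^{-1}\le\hat a/a_n(f)\le C)\to1$. For fixed $f$, $\hat a/\bar a_n\to1$ in probability.*

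**PROOF.** Since $f\ge0$ and $f''$ is bounded, $F(a)=\int_0^a|d_0+d_1x|dx+O(a^3)$. The integral is of order $d_0a+|d_1|a^2$, so $\Lambda\asymp\Psi$. It follows that $a\Lambda'(a)\le C\Lambda(a)$, and hence $\Lambda((1+\eta)a)\le(1+\eta)^C\Lambda(a)$ for $a,\eta\in(0,1]$.

Chebyshev's inequality gives $P(|\Lambda_n(a)/\Lambda(a)-1|>\eta)\le(\eta^2na^3)^{-1}$. The sum of these bounds over a geometric grid of ratio $1+\eta$ covering $I_n$ tends to zero. Monotonicity of $\Lambda_n$ and $\Lambda$ then gives the uniform convergence.

By (6), $\hat a\ge n^{-1/(2s-1)}$, so $\hat a\in I_n$. The ratio $\Psi(a)/(na^{2s+2})$ lies in $[1,3]$ at $a=a_n(f)$, and its product with $a^{2s-1}$ is nonincreasing. This gives the bounds on $\hat a$. For fixed $f$ we have $\Lambda(a)\sim\lambda a^{k+1}$ as $a\downarrow0$, which gives the last assertion. ∎

We analyze $\hat\theta(a)$ and its derivative in $a$ together. Let $v(u)$ be either $w(u)$ or $u\omega(u)$, and let $v_\infty$ be 1 or 0 accordingly. Put $v_a=v(\cdot/a)$ and

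$$H(y,z)=\beta^{-6}\int v_a(x)L''\Big(\frac{y-x}\beta\Big)L''\Big(\frac{z-x}\beta\Big)dx.$$

The $U$-statistic $U$ with kernel $H$ equals $\hat\theta(a)$ in the first case and $-a\hat\theta'(a)$ in the second. Let $H_1(y)=EH(y,X)$, $\zeta=H_1-EU$ and $H_2(y,z)=H(y,z)-\zeta(y)-\zeta(z)-EU$. Then

$$U=EU+\frac2n\sum_i\zeta(X_i)+W,\qquad W=\frac2{n(n-1)}\sum_{j<i}H_2(X_i,X_j). \tag{13}$$

Write $q=\tilde f''$, $q_\beta(x)=\int L(u)q(x+\beta u)du$ and $\psi=(v_aq)''$. Define

$$b(a)=\int_0^a(v_a-v_\infty)q^2,\qquad \Delta_\beta=\int_{\mathbb R}(q_\beta^2-q^2),\qquad G(a)=|d_2|+a|d_3|+a^2,$$

$$\Omega(y)=1+G(a)a^{-2}1\{y\le2a\},\qquad Q(a)=n^{-1/2}\{1+G(a)a^{-2}\Lambda(a)^{1/2}\}.$$

Since $F(2a)\le C\Lambda(a)$ and $\Lambda(a)\ge a^3$,

$$E\Omega(X)^2\le CnQ(a)^2,\qquad \sup\Omega\le nQ(a)(na^3)^{-1/2}. \tag{14}$$

Under either condition, $\beta/a\to0$ uniformly over $a\in I_n$.

**LEMMA 3.** *Under either condition, uniformly in $f$ and $a\in I_n$,*

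$$EU=v_\infty(\theta+\Delta_\beta)+b(a)+O\Big(\frac\beta aG(a)a^{s-1}\Big),\qquad |b(a)|\le CG(a)a^{s-1},\qquad |\Delta_\beta|\le C\beta^{2t-4}, \tag{15}$$

$$|\psi|+|H_1|\le C\Omega,\qquad |H_1-\psi|\le C(\beta/a)\Omega, \tag{16}$$

$$|H(y,z)|\le C\beta^{-5}1\{|y-z|\le2\beta\},\qquad EW^2\le Cn^{-2}\beta^{-9}. \tag{17}$$

**PROOF.** The weight $v_a$ vanishes on $(-\infty,a/2]$, and $\beta<a/2$. Integration by parts therefore produces no boundary terms, and gives

$$EU=\int v_aq_\beta^2,\qquad H_1(y)=\int L(u)(v_aq_\beta)''(y-\beta u)\,du.$$

The remainder in (15) is exactly $\int_{-\infty}^a(v_a-v_\infty)(q_\beta^2-q^2)$. On $[-\beta,a]$ we have $|q_\beta-q|\le C\beta^{s-2}$ and $|q_\beta|+|q|\le CG(a)$. To the left of $-\beta$, the integrand is $O(\beta^m)$ and vanishes below $-3$. The remainder is thus $O(aG(a)\beta^{s-2}+\beta^m)$, which is within the stated bound.

For both choices of $v$, the moment conditions give $\int_0^1u^j\{v(u)-v_\infty\}du=0$ for $0\le j<m$. Let $P$ be the Taylor polynomial of $q$ at zero of degree $\ell-2$. Then

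$$b(a)=\int_0^a(v_a-v_\infty)(q-P)(q+P). \tag{18}$$

On $[0,a]$ we have $|q-P|\le Ca^{s-2}$ and $|q+P|\le CG(a)$, which bounds $b(a)$. Also $\Delta_\beta=\int\xi^4\{|\int e^{i\beta\xi u}L(u)du|^2-1\}d\nu$, so the bound on $\Delta_\beta$ follows from (10).

On $[0,a]$, $|q^{(j)}|\le CG(a)a^{-j}$ for $j\le3$. By Leibniz's rule,

$$|\psi^{(j)}(x)|\le C+CG(a)a^{-2-j}1\{x\le a\},\qquad j=0,1.$$

Moreover $|(q_\beta-q)^{(j)}|\le C\beta^{3-j}$ for $j\le2$, so $|(v_aq_\beta)''-\psi|\le C\beta$. These bounds and the formula for $H_1$ give (16).

The bound on $H$ is immediate. Since $f$ is bounded, it gives $EH_2(X_1,X_2)^2\le EH(X_1,X_2)^2\le C\beta^{-9}$, which proves (17). ∎

Let $r_n=n^{-2/5}$ under Condition 1 and $r_n=\rho_n(f)$ under Condition 2. If $a\asymp a_n(f)$, then $\Lambda(a)\asymp na^{2s+2}$ and $a^{s+1}=o(n^{-1/2})$. Hence

$$Q(a)\asymp n^{-1/2}+G(a)a^{s-1}\asymp\rho_n(f)\le Cr_n. \tag{19}$$

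The choices of $\beta$ give

$$\beta^{2t-4}+n^{-1}\beta^{-9/2}=\begin{cases}2n^{-2/5}&\text{under Condition 1},\\ O(n^{-11/20})&\text{under Condition 2}.\end{cases} \tag{20}$$

By Lemma 3 and (14), for $a\in I_n$ with $a\asymp a_n(f)$,

$$E|\hat\theta(a)-\theta|+E|a\hat\theta'(a)|\le Cr_n.$$

On a nonrandom interval $[a',a'']$ of such values, the oscillation of $\hat\theta(\cdot)$ is at most $\int_{a'}^{a''}|\hat\theta'|$. Its mean is therefore at most $Cr_n\log(a''/a')$. With Lemma 2, this gives

$$\hat\theta(\hat a)-\theta=O_p(r_n)\ \text{ uniformly},\qquad \hat\theta(\hat a)-\hat\theta(\bar a_n)=o_p(r_n)\ \text{ for fixed }f. \tag{21}$$

Note that $r_n\le Cn^{-5/13}=o(n^{-1/3})$.

**LEMMA 4.** *Let (7) be computed from any positive estimator $\hat\theta$ with $\hat\theta-\theta=O_p(n^{-1/3})$ uniformly. Then, uniformly,*

$$\frac{\hat h}h-1=-\frac{\hat\theta-\theta}{5\theta}+\begin{cases}o_p(n^{-2/5})&\text{over }\mathcal H(7,M),\\ o_p(n^{-1/2})&\text{over }\mathcal F(s,M).\end{cases}$$

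**PROOF.** For $h_*$ this is Taylor's formula. For $h_0$, Theorem 1 shows that it suffices to bound $\hat D-D$. As $f^{(5)}$ is Lipschitz, $\hat d_j$ has bias $O(\gamma^{6-j})$ and variance $O(n^{-1}\gamma^{-2j-1})$. Thus

$$\hat d_j-d_j=O_p(n^{-(6-j)/13}),\qquad j=1,2,3. \tag{22}$$

By (10), $E\int_0^\infty(\hat p_3-f''')^2\le C(\gamma^{2t-6}+n^{-1}\gamma^{-7})$. Hence $\hat\theta_3-\theta_3=O_p(n^{-(t-3)/13})$, and

$$\hat D-D=O_p\big(n^{-1/5-4/13}+n^{-2/5-(t-3)/13}\big).$$

This is $o_p(n^{-2/5})$ for $t=7/2$ and $O_p(n^{-33/65})$ for $t=5$. ∎

**LEMMA 5.** *Fix $f$ in either class. Then $\operatorname{Var}f^{(4)}(X)>0$, and the assertions about $\sigma_n$ and $b_n$ in Theorem 3(ii) hold. If $d_2\ne0$, then*

$$\operatorname{Var}\psi_n(X)\sim\frac{d_2^2d_k}{k!}\,\bar a_n^{\,k-3}\int u^k\omega'(u)^2du. \tag{23}$$

*If $d_2=d_0d_3=d_1d_3=0$, then $b_n=o(n^{-1/2})$ and $\psi_n\to f^{(4)}$ in $L^2(f)$.*

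**PROOF.** Suppose that $f^{(4)}$ is constant on $\{f>0\}$. It vanishes in the interior of $\{f=0\}$, so by continuity it takes at most two values on $[0,\infty)$ and hence is constant. Then $f$ is a polynomial, which is impossible.

Write $a=\bar a_n$. By (14)–(16) and (19), $\sigma_n+|b_n|\le C\rho_n(f)$. Suppose that $f''$ is a polynomial up to $o(x^{s-2})$. Then (18) holds with $P$ equal to that polynomial truncated to degree at most $s-2$, and gives $b_n=o(\rho_n(f))$.

For the lower bound on $\sigma_n$, note that $\psi_n=f^{(4)}$ on $(a,\infty)$. Hence $|E\psi_n(X)|\le C+\{F(a)E\psi_n(X)^2\}^{1/2}$, so the variance is equivalent to the second moment whenever the latter diverges. There are three cases.

* If $d_2\ne0$, then $a^2\psi_n(au)\to d_2\omega'(u)$ and $a^{-k}f(au)\to d_ku^k/k!$ uniformly on $[0,1]$. This gives (23), and $\sigma_n^2\asymp a^{k-3}/n\asymp a^{2s-2}$.
* If $d_2=0$ and $d_0d_3\ne0$, then $a\psi_n(au)\to d_3\{uw(u)\}''$ uniformly on $[0,1]$. The limit is not identically zero, so $\sigma_n^2\asymp(na)^{-1}\asymp a^{2s}$.
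* Otherwise $\rho_n(f)\asymp n^{-1/2}$, and $\operatorname{Var}\psi_n(X)\ge\inf_z\int_a^\infty(f^{(4)}-z)^2f\to\operatorname{Var}f^{(4)}(X)>0$.

In each case $\sigma_n\asymp\rho_n(f)$.

Finally, let $d_2=d_0d_3=d_1d_3=0$. If $d_3=0$, then $G(a)=a^2$. If $d_3\ne0$, then $G(a)=O(a)$, $F(a)=O(a^4)$ and $a=n^{-1/(2s-1)}$. In both cases $G(a)a^{s-1}=o(n^{-1/2})$ and $\int_0^a\psi_n^2f\le CG(a)^2a^{-4}F(a)\to0$. ∎

**PROOF OF THEOREM 2.** The uniform rate follows from (21) and Lemma 4. For the limit law, the same two results reduce the problem to $U=\hat\theta(\bar a_n)$. Put $\xi_n=-n^{2/5}(EU-\theta)/(5\theta)$, which is bounded by (15), (19) and (20).

By (16) and (23), $n^{-1/5}E\zeta(X)^2\to d_0^{4/5}d_2^2R(\omega')$ when $d_0d_2\ne0$. The same limit holds when $d_0d_2=0$, because then $\rho_n(f)=o(n^{-2/5})$. For $y,z>2\bar a_n$ we have $H(y,z)=\beta^{-5}J((z-y)/\beta)$. By (17), the remaining pairs contribute $O(\bar a_n\beta^{-9})$ to $EH^2$. Thus $\beta^9EH^2\to R(J)R(f)$. The same is true of $\beta^9EH_2^2$, since $EH^2-EH_2^2=O(n^{1/5})$. Consequently

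$$n^{4/5}\operatorname{Var}U\to25\theta^2\tau^2>0 .$$

The two random terms in (13) can have the same order. We treat them together by the martingale method of Hall (1984). Write $U-EU=\sum_iY_i$, where

$$Y_i=\frac2n\zeta(X_i)+\frac2{n(n-1)}\sum_{j<i}H_2(X_i,X_j).$$

Let $T$ be the operator on $L^2(f)$ with kernel $H_2$, and let $\Gamma(y,z)=EH_2(X,y)H_2(X,z)$. By (17), $\sup_yE|H(y,X)|\le C\beta^{-4}$. Since $T$ is the compression to centered functions of the operator with kernel $H$, Schur's test gives $\|T\|\le C\beta^{-4}$. Hence

$$E(T\zeta)(X)^2\le C\beta^{-8}n^{1/5},\qquad E\Gamma(X_1,X_2)^2\le\|T\|^2EH_2^2\le C\beta^{-17},\qquad E\Gamma(X,X)^2\le EH_2^4\le C\beta^{-19}.$$

The conditional variance of $Y_i$ given $X_1,\dots,X_{i-1}$ is

$$\frac4{n^2}E\zeta(X)^2+\frac8{n^2(n-1)}\sum_{j<i}(T\zeta)(X_j)+\frac4{n^2(n-1)^2}\sum_{j,l<i}\Gamma(X_j,X_l).$$

The kernel $\Gamma$ is degenerate, so the sum of these conditional variances has variance at most

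$$C(n^{-3}\beta^{-8}n^{1/5}+n^{-4}\beta^{-17}+n^{-5}\beta^{-19})=O(n^{-26/15})=o(n^{-8/5}).$$

Also $|\zeta|\le C\bar a_n^{-2}\le Cn^{2/13}$, and so

$$\sum_iEY_i^4\le C(n^{-3}n^{8/13}+n^{-5}\beta^{-19})=o(n^{-8/5}).$$

After standardization, the sum of the conditional variances tends to one in probability, and the sum of the fourth moments tends to zero. These two facts imply $(U-EU)/(\operatorname{Var}U)^{1/2}\to_DN(0,1)$ [Hall and Heyde (1980), Corollary 3.1].

Suppose now that $f^{(6)}$ has a right derivative at zero. Then $b_n=o(n^{-2/5})$ by Lemma 5, so by (15) it remains to show that $\Delta_\beta=o(\beta^3)$. Let $N(u)=\int L(x)L(x+u)dx$. It has integral one and vanishing moments of orders $1,\dots,m$, and $N^{(4)}=J$. Fubini's theorem and integration by parts give

$$\int q_\beta^2=\int\tilde f(x)\int N(u)\tilde f^{(4)}(x+\beta u)\,du\,dx.$$

Letting $\beta\to0$ shows that $\int q^2=\int\tilde f\tilde f^{(4)}$. Therefore

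$$\Delta_\beta=\int\tilde f(x)\int N(u)\{\tilde f^{(4)}(x+\beta u)-\tilde f^{(4)}(x)\}\,du\,dx.$$

The inner integral is $O(\beta^3)$ uniformly in $x$. It is $o(\beta^3)$ wherever the Lipschitz function $\tilde f^{(6)}$ is differentiable, that is, almost everywhere. Dominated convergence completes the proof. ∎

**PROOF OF THEOREM 3.** Part (i) follows from (21) and Lemma 4. For fixed $f$, (13)–(17), (19)–(21) and Lemma 4 give

$$-5\theta\Big(\frac{\hat h}h-1\Big)=b_n+\frac2n\sum_i\{\psi_n(X_i)-E\psi_n(X)\}+o_p(\rho_n(f)). \tag{24}$$

By (14), (16), (19) and Lemma 5, $\sup|\psi_n|/(n\sigma_n)\le C(n\bar a_n^3)^{-1/2}\to0$. Lindeberg's theorem and Lemma 5 now give (ii). In case (iii), Lemma 5 turns (24) into

$$\frac{\hat h}h-1=\frac1n\sum_i\chi(X_i)+o_p(n^{-1/2}),\qquad \chi=-\frac2{5\theta}\{f^{(4)}-Ef^{(4)}(X)\}. \tag{25}$$

Since $E\chi(X)^2=\sigma_*^2$, part (iii) follows. ∎

**PROOF OF THEOREM 4.** We begin with (ii). The paths $f+u\phi$, $\phi\in\Phi$, have scores $\phi/f$. These form a dense linear subspace of the centered functions in $L^2(f)$. For $g_n=f+n^{-1/2}\phi$, the values $d_j$ are unchanged, while $\theta$ and $\theta_3$ change by $O(n^{-1/2})$. By (1), (3) and Theorem 1, for either target,

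$$\sqrt n\,\log\frac{h(g_n)}{h(f)}\to-\frac2{5\theta}\int f^{(4)}\phi=E\Big\{\chi(X)\frac{\phi(X)}{f(X)}\Big\}. \tag{26}$$

Thus, if $\tilde h$ is regular at $f$, then $\log\{\tilde h/h(f)\}-\frac15\log\theta(f)$ is an estimator of $-\frac15\log\theta$ that is regular at $f$. This parameter has efficient influence function $\chi$. For a linear tangent set, the convolution theorem states that the limit law of a regular estimator is $N(0,E\chi(X)^2)$ convolved with a probability measure [van der Vaart (1998), Theorem 25.20]. Regularity of $\hat h$ follows from (25), (26) and Le Cam's third lemma.

For (i), it suffices to find $g_n$ with the stated properties such that, for large $n$ and some $c'>0$,

$$\int\frac{(g_n-f)^2}f\le\frac{\log2}n,\qquad \Big|\log\frac{h(g_n)}{h(f)}\Big|\ge c'\rho_n(f). \tag{27}$$

Indeed, the chi-squared divergence between the two sample distributions is then at most 1, so their total variation distance is at most $1/2$. For $c=c'/5$, the events $\{|\tilde h/h(g)-1|\le c\rho_n(f)\}$ for $g=f$ and $g=g_n$ are disjoint. The two error probabilities therefore sum to at least $1/2$.

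If $d_2=d_0d_3=0$, then $\rho_n(f)\asymp n^{-1/2}$. By Lemma 5 and density of the scores, some $\phi\in\Phi$ has $\int f^{(4)}\phi\ne0$. By (26), $g_n=f+\varepsilon n^{-1/2}\phi$ works for small $\varepsilon>0$.

In the other cases, let $a=\bar a_n$ and

$$g_n(x)=f(x)+\varepsilon a^s\phi(x/a).$$

Here $\phi$ is smooth on $[0,\infty)$, vanishes on $[1,\infty)$ and has integral zero. Near zero we take $\phi(u)=u$ if $d_2\ne0$, and $\phi(u)=1$ if $d_2=0$, in which case $k=0$.

Near zero, $f(x)\ge cx^k$ with $k\le2$, and $\phi$ is negative only away from zero. Hence $g_n\ge0$ for large $n$. The perturbation adds $O(\varepsilon)$ to the Hölder constant, and its second and fifth derivatives tend to zero in $L^2$. So $g_n\in\mathcal F(s,2M)$ for small $\varepsilon$. Further,

$$\int\frac{(g_n-f)^2}f\le C\varepsilon^2a^{2s+1-k}\int_0^1\phi(u)^2u^{-k}du\le\frac{C\varepsilon^2}n,$$

which gives the first part of (27) for small $\varepsilon$.

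If $d_2\ne0$, the only boundary value that changes is $d_1$, by $\varepsilon a^{s-1}$, and $(a^{s-1}/n)^{1/(2s)}=O(a)$. If $d_2=0$, only $d_0>0$ changes, by $\varepsilon a^s$. In both cases $a_n(g_n)\asymp a_n(f)$ and $\rho_n(g_n)\asymp\rho_n(f)$.

By (1),

$$\theta(g_n)-\theta(f)=2\varepsilon a^{s-1}\{-d_2\phi'(0)+ad_3\phi(0)+O(a^2)\}+O(a^{2s-3}),$$

whose absolute value is of exact order $\rho_n(f)$. This proves (27) for $h_*$. Finally, $\theta_3$ changes by $O(a^{s-2})=O(n^{-4/13})$. So $D$ changes by $O(n^{-1/5}\rho_n(f)+n^{-2/5-4/13})=o(\rho_n(f))$, and Theorem 1 gives (27) for $h_0$. ∎

**PROOF OF THEOREM 5.** All bounds are uniform over $\mathcal F(s,M)$. Put $z_n=\log\log n$. By (22), $\hat d_2-d_2=o_p(a^2)$ and $\hat d_3-d_3=o_p(a)$ uniformly on $I_n$. With Lemma 2, this gives $\sup_{I_n}|\hat Q/Q-1|=o_p(1)$. Also

$$\sqrt n\,Q(a)\asymp1+(|d_2|a^{-2}+|d_3|a^{-1}+1)(d_0^{1/2}a^{1/2}+|d_1|^{1/2}a+a^{3/2}).$$

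Each term of the expanded product is either nonincreasing or bounded. Hence $Q(a)\le CQ(a')$ whenever $a'\le a$.

Take $v=w$ in (13). By (14), (16) and Bernstein's inequality, the linear term exceeds $z_n^{3/4}Q(a)$ in absolute value with probability at most $2\exp(-cz_n^{3/2})$. By (17), $P(|W|>n^{-1/2})\le Cn^{-1/10}$. Since $\mathcal A_n$ has $O(\log n)$ points, with probability tending to one,

$$|\hat\theta(a)-E\hat\theta(a)|\le2z_n^{3/4}Q(a)\qquad\text{for all }a\in\mathcal A_n.$$

Let $a^\circ$ be the largest point of $\mathcal A_n$ not exceeding $a_n(f)$. For $a\le a^\circ$ we have $\Psi(a)\ge na^{2s+2}$, so (15) and (20) give $|E\hat\theta(a)-\theta|\le CQ(a)$. Thus, with probability tending to one, all $a'<a^\circ$ in $\mathcal A_n$ satisfy

$$|\hat\theta(a^\circ)-\hat\theta(a')|\le Cz_n^{3/4}Q(a')\le z_n\hat Q(a').$$

Then $\check a\ge a^\circ$. By the definition of $\check a$ and (19),

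$$|\hat\theta(\check a)-\theta|\le z_n\hat Q(a^\circ)+Cz_n^{3/4}Q(a^\circ)\le Cz_n\rho_n(f).$$

Since $z_n\rho_n(f)=o(n^{-1/3})$, Lemma 4 applies and proves the theorem. ∎
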